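# MAS revisited: a single-assignment proof of the multiplicative error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound for the multiplicative approximation scheme (MAS) of Wexler and Meek. The bound says that if every log-factor of a graphical model is positive and is approximated within a factor of $1+\epsilon$, then so are the logs of the likelihood, the marginals, the MPE and the MAP. We bound the error of the result by the error at a single assignment, and use the hypothesis only there. One chain of inequalities covers all of these queries, with no auxiliary lemma and no inequality for sums of powers. Stopping the chain one step early gives a sharper bound.

## 1 Introduction

Most queries to a graphical model sum or maximize a product of local functions over exponentially many assignments, and answering them exactly is NP-hard [2]. Approximations that come with guarantees include variational methods [7], mini-buckets [4], and methods that replace a large intermediate function by a product of smaller ones [8, 1].

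The multiplicative approximation scheme of Wexler and Meek [11] is of the last kind. Its main theorem states that the relative error in the log of the result is at most the largest relative error in any log-factor, however many factors are replaced. The original proof first bounds the error at every joint assignment. It then carries this bound through summation with two inequalities for sums of powers, and through maximization with a separate identity. That proof is the simplest one we know of, and it is our point of comparison. We have not been able to consult the later treatment by the same authors [10].

In this paper we reverse the order of the argument. We first remove the sums and maxima, by passing to the assignment where the ratio of the two models is largest, and only then use the relative error. This proves Lemma 1, Theorem 1 and Theorem 2 of [11] together, with the same hypotheses and the same constant.

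The two observations we use are old. That sums and maxima cannot increase a worst-case ratio is, after taking logs, an instance of the nonexpansiveness principle of Crandall and Tartar [3]. Worst-case ratios are used to bound inference errors by Ihler et al. [6] and by Mauá and de Campos [9]. That one term is at most the whole sum also underlies the textbook proof of the inequality for sums of powers [5, Theorem 19]. Our contribution is to apply these observations directly to MAS. The proof relies on none of the cited results.

## 2 The Multiplicative Error Bound

We work in the setting of [11]. A model over variables $X$ with finite domains is a product $P(X)=\prod_j \psi_j(D_j)$, where $D_j\subseteq X$. The variables $E$ are observed to equal $e$, and $H=X\setminus E$ are hidden. As in [11], the potentials are scaled so that $\psi_j>1$, and all bounds refer to this unnormalized model.

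Some hidden variables may already have been eliminated exactly, by summation or maximization. If $A\subseteq H$ is the set that remains, the resulting function has the form

$$\log P(A,E)=\sum_i \phi_i(U_i), \tag{1}$$

where each factor $e^{\phi_i}$ is built from potentials by products, sums and maxima. Hence $\phi_i>0$, which is the only property of the factorization that we need.

**Definition 1 ($\epsilon$-decomposition [11])** *Let $W=\bigcup_l W_l$ and $\epsilon\ge 0$. Functions $\tilde\phi_l(W_l)$ form an $\epsilon$-decomposition of $\phi(W)$ if every assignment $w$, with restrictions $w_l$ to the sets $W_l$, satisfies*

$$\frac{1}{1+\epsilon}\le\frac{\sum_l\tilde\phi_l(w_l)}{\phi(w)}\le 1+\epsilon. \tag{2}$$

Take an $\epsilon_i$-decomposition $\{\tilde\phi_{il}\}_l$ of each $\phi_i$, with $\epsilon_i=0$ for a factor that is left intact. Put

$$\tilde\phi_i=\sum_l\tilde\phi_{il},\qquad \log\tilde P=\sum_i\tilde\phi_i,\qquad \epsilon=\max_i\epsilon_i .$$

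Since $\phi_i>0$, Eq. 2 gives $\tilde\phi_i>0$ and

$$\tilde\phi_i-\phi_i\le\epsilon\,\phi_i,\qquad\quad \phi_i-\tilde\phi_i\le\epsilon\,\tilde\phi_i . \tag{3}$$

A *query* fixes the values of all variables outside a set $B\subseteq A$, and eliminates the variables of $B$ in some order, each by a sum or a maximum. We denote this operation by $\oplus_b$ and regard all functions as functions of the assignment $b$ to $B$. The exact and approximate results are

$$Z=\oplus_b P(b),\qquad \tilde Z=\oplus_b\tilde P(b).$$

**Theorem 1 (Wexler and Meek [11])** *For every query,*

$$\frac{1}{1+\epsilon}\log Z\;\le\;\log\tilde Z\;\le\;(1+\epsilon)\log Z .$$

*Proof:* Let $c$ be the largest value of $\tilde P(b)/P(b)$, attained at $b^*$. Taking sums and maxima on both sides of $\tilde P\le cP$ gives $\tilde Z\le cZ$. Also $P(b^*)\le Z$, since a sum or maximum of positive numbers is at least each of them. So by Eq. 3,

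$$\log\tilde Z-\log Z\;\le\;\log c\;=\;\sum_i\big[\tilde\phi_i(b^*)-\phi_i(b^*)\big]\;\le\;\epsilon\log P(b^*)\;\le\;\epsilon\log Z. \tag{4}$$

This is the upper bound. Eq. 3 is symmetric in the two models, so exchanging them gives the lower bound. ■

The statements of [11] correspond to the following queries.

| Query | Quantity approximated | Statement in [11] |
|---|---|---|
| $B=\emptyset$ | log of the joint, $\log P(a,e)$ | Lemma 1 |
| sums only | log of a marginal, or log-likelihood if $B=A$ | Theorem 1 |
| maximum of sums | log of the Maximum a Posteriori (MAP) probability | Theorem 2 |
| maxima only | log probability of the Most Probable Explanation (MPE) | remark after Theorem 2 |

Wexler and Meek also admit degenerate entries through the conventions $\frac00=\frac\infty\infty=1$, and the proof covers these. An entry with $\phi_i=\tilde\phi_i=0$ satisfies Eq. 3. Entries with $\phi_i=\tilde\phi_i=-\infty$ make $P$ and $\tilde P$ vanish on the same assignments, and we choose $b^*$ among the others. If there are no others, then $Z=\tilde Z=0$.

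### 2.1 Comparison with the Original Proof

The original proof starts from $P^{1/(1+\epsilon)}\le\tilde P\le P^{1+\epsilon}$, so it has to move an exponent past each operator. It does so with three facts about nonnegative numbers:

- $\sum_j c_j^r\le(\sum_j c_j)^r$ for $r\ge1$;
- $\sum_j c_j^r\ge(\sum_j c_j)^r$ for $0<r\le1$;
- $\max_j c_j^r=(\max_j c_j)^r$ for $r>0$.

In the proof above, only a constant factor moves past an operator. None of the three facts is used, sums and maxima need no separate treatment, and the preliminary lemma becomes a special case of the conclusion.

The original proof is already short, so the saving in length is modest. There is also little left to remove, because the theorem contains the first of the three facts. To see this, take a single factor with $\phi(j)=\log c_j$ and $\tilde\phi=r\phi$, after discarding zeros and scaling so that every $c_j>1$. Any self-contained proof must therefore establish that inequality, and Eq. 4 is no longer for the general theorem than for this special case.

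### 2.2 A Sharper Bound

The last step of Eq. 4 replaces one term by the entire sum. Omitting it gives a bound that does not appear in [11].

**Corollary 1** *Let $\tilde M=\max_b\log\tilde P(b)$. For every query,*

$$\log\tilde Z-\frac{\epsilon}{1+\epsilon}\,\tilde M\;\le\;\log Z\;\le\;\log\tilde Z+\epsilon\,\tilde M. \tag{5}$$

*Proof:* With the models exchanged, Eq. 4 gives $\log Z-\log\tilde Z\le\epsilon\log\tilde P(b)$ for some $b$, which proves the upper bound. The first inequality of Eq. 3 rearranges to $\tilde\phi_i-\phi_i\le\frac{\epsilon}{1+\epsilon}\tilde\phi_i$. Using this form in Eq. 4 gives $\log\tilde Z-\log Z\le\frac{\epsilon}{1+\epsilon}\log\tilde P(b^*)$, which proves the lower bound. ■

Theorem 1 is Eq. 5 with $\tilde M$ increased to $\log\tilde Z$. The corollary thus multiplies the length of the guaranteed interval by $\tilde M/\log\tilde Z\le1$.

Both ends of Eq. 5 can be attained. Sum over $n$ binary variables, each with one constant factor $\tilde\phi_i\equiv t>0$, so that $\tilde M=nt$ and $\log\tilde Z=n(t+\log2)$. Then $\phi_i\equiv(1+\epsilon)t$ attains the upper end, and $\phi_i\equiv t/(1+\epsilon)$ attains the lower end.

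## 3 Applying the Bound to Inference Algorithms

Theorem 1 applies to any algorithm that computes a factorization as in Eq. 1, decomposes some of its factors, and finishes by exact elimination in $\tilde P$. This is the non-compounded use of MAS, on which the DynaDecomp algorithm of [11] is based. Such an algorithm can also report the interval in Eq. 5. To obtain $\tilde M$, it repeats the eliminations in $\tilde P$ with every sum replaced by a maximum, which costs one more pass over tables of the same sizes.

If a second round of decompositions is applied to a later factorization whose log-factors are again positive, two applications of Theorem 1 give the factor $(1+\epsilon)(1+\epsilon')$, where $\epsilon'$ is the largest error in that round. The finer accounting for compounded decompositions described in Section 2.1 of [11] is separate from the theorems of that paper, and we do not treat it here.
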